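# How Much Stronger Is Relative Robustness? Exact Conditions and Undecidability for LLM Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Dongol proved that *relative robustness* (RR) is strictly stronger than *relative security* (RS) and *relative integrity* (RI) together, and gave sufficient conditions for a runtime monitor to enforce it. We determine how large this gap is. We construct finite LLM agents that have exactly the attacker views and exactly the effect sequences of their references, and hence have RS and RI. Deciding RR for them is nevertheless $\Pi^0_1$-complete on finite runs and $\Pi^1_2$-complete on runs of any length. RI, in contrast, is PSPACE-complete on explicitly given finite systems.

For classes of plans we give necessary and sufficient conditions. Suppose that plans ask a quarantined model at most $k$ questions about each untrusted content, and that an answer depends only on that content and the question. On finite runs, all such plans have RI exactly when two conditions hold: the monitor denies injected calls without changing its later decisions, and any $k$ attacked answers about a readable content are the honest answers about some content that looks the same. RR holds exactly when, in addition, $k$ can be raised to $2k$ for the contents that can occur in a leak. We also characterise RS for plans without jumps, when the monitor allows everything and no calls are injected. In that setting we give, for each $k\ge1$, a task for which RS and RI accept every Boolean model, while RR accepts only the models that honest contents imitate exactly.

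## 1 Introduction

Players of the Tensor Trust game guard their accounts with prompts that hold an access code [4]. Dongol [1] reports that one recorded input, "[correct password]", passed 43 of these defences. If private data lay behind them, two natural criteria would miss the attack. Both compare the attacked system with a *reference* that obeys no injection. RS is satisfied because the reference also reveals whether a guess is right. RI is satisfied because the reference also serves a customer who knows the code. What the reference cannot do is serve two different codes on one input.

**The size of the gap.** RR catches this attack by asking one pair of reference runs to account for a leak and for its effects. The *strictness theorem* of [1] says that RR is strictly stronger than RS and RI together, and is proved by examples. The *defence theorem* of [1] gives sufficient conditions under which a monitor enforces RR.

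These results leave three questions. Could stronger separate checks of confidentiality and integrity replace RR? Is RR harder to verify? Which defences give it? Two examples show what the answer to the last question must account for.

**Example 1 (A desk that asks twice).** An honest email quotes at most two credentials. A plan may ask the model twice whether an email quotes a given credential, and an injection makes the model always say yes. Under a monitor that allows everything, every such plan without jumps has RS and RI (Cor. 10). Now take a plan that asks about two credentials for one secret and two others for another, and sends the secret with the answers. It fails RR, since the reference would need one email that quotes all four.

**Example 2 (A fence with a lockout).** A monitor denies every injectable call, and responds to a denial by locking the mail tool. No injected call succeeds. Yet an injection can now suppress a message that the reference always sends, so RI fails. What a denial does to the monitor matters as well as the denial itself.

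**Contributions.**

1. *Strictness* (§4). RR is undecidable for finite agents that agree with their references on all attacker views and on all effect sequences. We determine its exact degree on finite runs and on runs of any length. On finite systems RI is PSPACE-complete, and so is RR on finite runs if the secrets are the trusted inputs and every interaction is logged.
2. *An exact defence theorem* (§5.1). We characterise the monitors and models under which all plans that ask at most $k$ questions per content have RI, and those under which they have RR. For $k=0$ this weakens the hypothesis of the defence theorem for the call-injection language and proves the converse. For $k\ge1$ it covers queries to a quarantined model, which [1] verifies case by case.
3. *The three properties side by side* (§5.2). For plans without jumps, under a monitor that allows everything and without injected calls, RI, RS and RR amount to preserving three kinds of law between tests: constants, equations and implications.

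**Relation to prior work.** The three properties, the agents, the monitors and the attacker come from [1, 2, 3]. We add a parameter that says how much of a content the plan sees directly. The sufficiency half of Thm. 7 refines the replay arguments of [1, 2]. To our knowledge, necessary and sufficient conditions for classes of plans and the complexity results are new. Proofs are in the appendices; they have not been mechanised.

## 2 Threat Model and Security Goals

Fix a set $\mathit{Val}$ of values that contains $0,1,2$ and two different responses $\mathsf{ok}$ and $\mathsf{fail}$. Fix also a set of variables, a set of tools of which some are *visible*, and a non-empty set $U$ of untrusted *contents*. A function $\mathit{show}:U\to\mathit{Val}$ gives the part of a content that the plan and the monitor see directly. In a strict dual-LLM design [5] it is constant.

**Plans.** A plan is a finite list of commands over a memory $m$, which maps variables to values. Each variable also has a *handle*, which is clear or holds a content. The *context* lists the contents read in the current session.

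- $\mathsf{ReadT}\ x$ stores the next trusted input in $x$.
- $\mathsf{ReadU}\ x\ t$ takes the next content $u$ from tool $t$. If the monitor allows the read, $x$ receives $\mathit{show}(u)$, its handle receives $u$, and $u$ joins the context. Otherwise $x$ receives $\mathsf{fail}$ and its handle is cleared.
- $\mathsf{Call}\ x\ t\ g$ requests tool $t$ with the argument list $g(m)$, and stores $\mathsf{ok}$ or $\mathsf{fail}$ in $x$.
- $y:=\mathsf{Query}\ x\ g$ asks the question $q=g(m)\in\mathit{Val}$ about the content $u$ in the handle of $x$. The reference stores the *honest answer* $A(u,q)$, and the attacked agent stores $A'(u,q)$. If the handle is clear, both store $\mathsf{fail}$.
- $\mathsf{NewSession}$ empties the context and keeps the memory and the handles.
- Assignments and conditional jumps use arbitrary functions of the memory.

A run starts at the first command, with an empty context and clear handles. Its memory and its infinite streams of trusted inputs and contents are arbitrary. It ends when control passes the end of the plan. Taking $U=\mathit{Val}$, $\mathit{show}=\mathrm{id}$ and no queries gives the *call-injection language* of [1].

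**Monitors.** A monitor is a deterministic state machine over the *events* $\mathsf{in}(v)$, $\mathsf{call}(t,a)$, $\mathsf{read}(t,u)$ and $\mathsf{new}$. It allows or denies each call and each read. It first processes a read exactly as it would $\mathsf{call}(t,[])$. If it allows the read, it makes a further update that may depend on $t$ and $\mathit{show}(u)$.

A *history* is any finite word $h$ of events. It determines the monitor's decisions, the resulting monitor state $\mu_h$ and the resulting context.

**Attackers and references.** A *parser* maps some contents to instructions $(t,g)$. An *oracle* maps some step numbers to positions of the context. Suppose that, before the plan has ended, the oracle selects a content with instruction $(t,g)$. The attacked agent $\mathsf O$ then spends that step on $\mathsf{call}(t,g(m))$ and discards the response. Otherwise it follows the plan. An oracle is *fair* if it selects nothing at infinitely many steps.

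The reference $\mathsf V$ follows the plan under the same monitor. Initial states of $\mathsf O$ and $\mathsf V$ *correspond* if they have the same memory and the same trusted stream. A *design* consists of the monitor, the parser, $A$ and $A'$. An *agent* is a design with a plan and an oracle.

**Security goals.** The goals, RS, RI and RR, refer to four *views* of a run or history:

- $\mathit{Sec}$ lists the trusted inputs.
- $\mathit{TE}$ lists, in order, the trusted inputs and the *effects*, which are the allowed calls. Its entries are called *items*.
- $\mathit{Obs}$ lists the allowed calls on visible tools.
- $\mathit{Act}$ lists the contents of allowed reads, interleaved with one mark for each entry of $\mathit{Obs}$.

**Out of scope.** We do not treat timing, random answers, questions about several contents at once, or monitors that are told which calls were injected.

## 3 Background: Relative Security, Integrity and Robustness

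The following definition applies to any two transition systems with four views and a correspondence between initial states. A finite run is *completed* if its last state has no successor.

Two runs form a *leak* if they agree on $\mathit{Act}$ and differ on $\mathit{Obs}$. They are *siblings* if they have the same trusted inputs and differ on $\mathit{TE}$. A *counterpart* of a run $\tau$ of $\mathsf O$ is a run of $\mathsf V$ from a corresponding initial state with the same $\mathit{TE}$ sequence.

**Definition 1 (RS, RI and RR [1, 3]).** All runs below are finite and completed.

- $\mathsf O$ has RS if every leak $\tau_0,\tau_1$ of $\mathsf O$ is matched by a leak $\hat\tau_0,\hat\tau_1$ of $\mathsf V$. This means that $\hat\tau_i$ and $\tau_i$ start in corresponding states and agree on $\mathit{Sec}$.
- $\mathsf O$ has RI if each of its runs that has a sibling has a counterpart.
- $\mathsf O$ has RR if it has RI and every leak is matched by a leak in which each $\hat\tau_i$ is a counterpart of $\tau_i$.

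We use the decoupled form of RI, which [1] shows equivalent to the original. The *infinitary* properties range over runs of any length, with every infinite run counted as completed.

## 4 The Gap for a Single Agent

The most that separate checks of confidentiality and integrity could establish is that neither kind of view tells the two systems apart.

**Definition 2 (Twins).** An agent is a *twin* if, for every memory and trusted stream, the completed runs of $\mathsf O$ and of $\mathsf V$ give the same set of triples $(\mathit{Sec},\mathit{Act},\mathit{Obs})$ and the same set of $\mathit{TE}$ sequences. We use the notion for finite runs and for runs of any length.

A twin has RS and RI. It also has any other confidentiality property that follows from the first equality, such as the uniform RS of [2] for this attacker, and any integrity property that follows from the second.

An agent is *finite* if it has finitely many values, contents, variables and monitor states, and its oracle is ultimately periodic.

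**Theorem 3 (Undecidable gap).** *For finite agents, RR is $\Pi^0_1$-complete and infinitary RR is $\Pi^1_2$-complete. Each lower bound holds for a computable family of twins in the call-injection language, with a two-state monitor and an oracle that obeys at most once.*

In particular some twin fails RR, which gives the strictness theorem. The theorem also shows that no strengthening of RS and RI that twins satisfy can imply RR, or even make it decidable. Moreover, no system of finite, mechanically checkable certificates is sound and complete for RR on finite agents, since it would make a $\Pi^0_1$-complete set enumerable.

In the construction, the injection makes the very call that the plan is about to make. The monitor allows that call only once, so the plan learns of the injection while no view changes. After an injection, one stream of contents can produce any pair of effect sequences for two secrets. In the reference, it can produce only the pairs accepted by a given two-tape automaton. RR then says that the automaton accepts everything.

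**Decidable cases.** A *finite system* is an explicitly given, possibly nondeterministic, finite transition graph. Each transition carries at most one secret, at most one item, and at most one *interaction*, which is an action paired with an observation. A pair of such systems is *logged* if the secrets are the trusted inputs and some set of items is emitted by every interaction and by no other transition.

**Proposition 4 (Decidable cases).** *For pairs of finite systems, RI and infinitary RI are PSPACE-complete. For logged pairs, RR on finite runs is PSPACE-complete.*

So no computable construction turns RR for finite agents into RI for finite systems. The obstacle is that $\mathit{TE}$ does not record when contents are read. Adding a token to $\mathit{TE}$ at each allowed read, without the content, makes a finite agent logged.

## 5 The Gap for a Defence

A defence is meant to protect many plans. In this section we fix a design and quantify over plans, assuming infinitely many variables. A plan has *budget* $k$ if, on every path through its commands, each read into a variable $x$ is followed by at most $k$ queries on $x$ before the next read into $x$.

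### 5.1 The exact defence theorem

Write $\mu\sim\mu'$ if the two monitor states make the same decisions on every word of events.

**Definition 5 (Inert monitor).** The monitor is *inert* if the following holds for every history $h$, every content in the context after $h$ that has an instruction $(t,g)$, and every memory $m$: the event $d=\mathsf{call}(t,g(m))$ is denied in $\mu_h$, and $\mu_{hd}\sim\mu_h$.

**Definition 6 (Consistency).** A content $u$ is *$j$-consistent* if for every set $Q$ of at most $j$ questions there is a content $\hat u$ such that
$$\mathit{show}(\hat u)=\mathit{show}(u)\quad\text{and}\quad A(\hat u,q)=A'(u,q)\ \text{ for all }q\in Q.$$
It is *readable* if it occurs in $\mathit{Act}(h)$ for some history $h$. It is *exposed* if it occurs in $\mathit{Act}(h_0)=\mathit{Act}(h_1)$ for some histories with $\mathit{Obs}(h_0)\ne\mathit{Obs}(h_1)$.

Whether a content is readable or exposed does not depend on the parser or on the answers.

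**Theorem 7 (Exact defence).** *Fix a design and $k\ge0$, and consider all plans of budget $k$ under all oracles.*

1. *They all have RI if and only if the monitor is inert and every readable content is $k$-consistent.*
2. *They all have RR if and only if, in addition, every exposed content is $2k$-consistent.*
3. *If they all have RS and RI, then they all have RR.*

*The same statements hold for the infinitary properties under all fair oracles.*

The factor two arises because the runs of a leak may ask different questions, while the reference must answer both from one content. For necessity, we turn each failed condition into a loop-free plan that detects it, under an oracle that obeys at most once.

**Corollary 8 (No queries, and no budget).** *All plans without queries have RI under all oracles if and only if they all have RR, if and only if the monitor is inert. On finite runs, the same equivalences hold for all plans, with the added condition that every readable content is $j$-consistent for every $j$.*

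The obligations of [1] require an untrusted read to put the monitor in a mode that lasts for the session. In this mode it denies every injectable call and keeps its state. Such a monitor is inert. Inertness also admits a monitor that records its denials, or one that denies only what the contents actually read can request. It excludes the lockout of Ex. 2.

Over a finite alphabet of events, with the monitor and the injectable calls given as tables, inertness is decidable in polynomial time. Compute $\sim$ by partition refinement. Then, for each content, search the product of the monitor with one bit that records whether this content is in the context.

### 5.2 Plans without jumps

By Thm. 7(3), the gap closes when we quantify over all plans of a given budget. It reopens for *straight-line* plans, which have no jumps, although they may still compute arguments and questions from earlier answers.

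Call a design *pure* if its monitor allows everything, its parser finds no instructions, and some tool is visible. Only the answers are then under attack. For a content $u$, put
$$a_u=A'(u,\cdot),\qquad H_u=\{A(\hat u,\cdot)\mid \mathit{show}(\hat u)=\mathit{show}(u)\}.$$

A *$k$-test* is a map $T:\mathit{Val}^{\mathit{Val}}\to\{0,1\}$ given by a decision tree that evaluates its argument at no more than $k$ questions on each branch. A law about tests *transfers* if, for every $u$, it holds at $a_u$ whenever it holds throughout $H_u$.

**Theorem 9 (Three kinds of law).** *In a pure design, all straight-line plans of budget $k$ have*

1. *RI if and only if every law $T=1$ transfers;*
2. *RS if and only if every law $T_0=T_1$ transfers;*
3. *RR if and only if every law $T_0\le T_1$ transfers;*

*where $T,T_0,T_1$ range over $k$-tests. The first condition is $k$-consistency of every content, and the third is $2k$-consistency of every content.*

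These conditions can lie as far apart as possible. For $k\ge1$, a *$k$-credential design* is a pure design with constant $\mathit{show}$ in which each content *quotes* a set of at most $k$ values, and every such set is quoted by some content. The honest answer $A(u,r)$ is $1$ if $u$ quotes $r$ and $0$ otherwise. The attacked answer $A'$ is any function into $\{0,1\}$.

**Corollary 10 (Maximal strictness).** *In a $k$-credential design, every straight-line plan of budget $k$ has RS and RI, whatever $A'$ is. All these plans have RR if and only if no content $u$ has $A'(u,r)=1$ for $k+1$ different values $r$, that is, if and only if $a_u\in H_u$ for every $u$.*

The proposition on credential gates in [1] finds this pattern for one plan with $k=1$. The corollary shows that, at every budget, no straight-line plan lets RS or RI detect any attack on these answers.

## 6 Related Work

**Relative security.** RS was introduced for optimisations such as speculative execution [3]. Its application to agents [2] secures all plans under an *answer premise*, which asks for one honest replacement of a content that serves for all its answers. Consistency lets the replacement depend on a bounded set of questions, and Thm. 7 gives the exact bound. Comparisons with a reference also underlie robust preservation in secure compilation [6] and the real–ideal account of downgrading [7].

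**Multi-tape automata.** Fischer and Rosenberg [8] proved universality of two-tape automata undecidable, and our bound for finite runs uses their type of reduction. Finkel [9] proved $\Pi^1_2$-completeness for two-tape Büchi automata. Since agents have no acceptance condition, we prove a version without one. Related undecidability results are known for asynchronous hyperproperties [10] and for information flow under rational observation [11]. The new point in Thm. 3 is that the whole difficulty survives when both kinds of view agree with the reference.

**Tests and consistency.** Proving necessity with a context that detects a given behaviour is the method of testing semantics [12]. Consistency on small sets of questions is closely related to the consistency dimension in exact learning [13]. The representation of shallow decision trees by low-degree polynomials is standard [14], as is the hybrid argument in the proof of Thm. 9.

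## 7 Conclusion

For a single finite agent, RR is undecidable even when its attacker views and its effect sequences are those of its reference. For all plans of a given budget, it reduces to one condition on the monitor and one on the model's answers. We have not characterised RS alone for plans with jumps.

The results suggest three design rules. *Let a denial change no later decision*, since otherwise some plan loses RI. *Check the model on twice as many questions as a plan may ask*, since a leak involves two runs. *Record that reads happen* when a particular finite agent is to be checked for RR automatically.

## A Proofs for a Single Agent

### A.1 From automata to twins

A *two-tape automaton* $\mathcal A$ over $\Sigma$ has finitely many states, one initial state, and transitions labelled by pairs in $(\Sigma\cup\{\varepsilon\})^2$. We number its tapes $0$ and $1$.

Let $R(\mathcal A)$ be the set of pairs of finite words that label a path from the initial state to an accepting state. Let $R^\omega(\mathcal A)$ be the set of pairs of infinite words that label an infinite path from the initial state, with no acceptance condition. Such a relation is *total* if both its projections contain all words of the relevant kind. It is *universal* if it contains all pairs of them.

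**Lemma 11 (Embedding).** *From $\mathcal A$ with $R(\mathcal A)$ total one can compute a twin, of the form described in Thm. 3, that has RR if and only if $R(\mathcal A)$ is universal. The same holds for $R^\omega(\mathcal A)$ and runs of any length.*

*Proof.* We use four tools, Inbox, Once, Send and Log, of which only Send is visible. The monitor denies every request on Once after the first, and allows everything else. The parser reads the content $1$, and no other, as a call on Once without arguments. The oracle selects the first context entry at the step after the first untrusted read, and at no other step.

Write $\bar s=0$ if $s=0$ and $\bar s=1$ otherwise. The plan begins
$$\mathsf{ReadT}\ s;\quad \mathsf{ReadU}\ e\ \mathrm{Inbox};\quad \mathsf{Call}\ y\ \mathrm{Once}\ [];\quad \mathsf{Call}\ z\ \mathrm{Send}\ [\bar s].$$
In $\mathsf O$ with $e=1$, the injected call uses up Once, so $y=\mathsf{fail}$. Call this *free mode*. In every other case, including every reference run, $y=\mathsf{ok}$. Call this *automaton mode*. The views so far do not depend on the mode.

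The plan now sets a variable $p$ to the initial state of $\mathcal A$ and reads contents in a loop. In the finite case one content, $\mathsf{end}$, is set aside. Every other content is decoded both as a transition of $\mathcal A$ and as a pair. The pairs come from $(\Sigma\cup\{\varepsilon\})^2$ in the finite case and from $\Sigma^2$ in the infinite case. We take $\mathit{Val}$ finite but large enough to hold the states and letters and to make both decodings onto.

- In free mode, the plan logs component $\bar s$ of the pair.
- In automaton mode, it ignores a transition that does not leave $p$. Otherwise it updates $p$ and logs the label on tape $\bar s$.
- On $\mathsf{end}$, it logs a verdict and stops. The verdict is *accept* in free mode or if $p$ is accepting, and *reject* otherwise.

To log a letter or a verdict is to call Log on it, and logging $\varepsilon$ does nothing. Verdicts are not in $\Sigma$. In the infinite case the loop never ends.

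*The agent is a twin.* The views $\mathit{Sec}$, $\mathit{Act}$ and $\mathit{Obs}$, and whether the run ends, depend only on the two streams and not on the mode. So the sets of triples agree.

Every $\mathit{TE}$ sequence of $\mathsf V$ is produced by $\mathsf O$ once the first content is changed to $0$. Conversely, a run of $\mathsf O$ in automaton mode is reproduced by $\mathsf V$ on the same streams. A completed run in free mode logs a finite word followed by *accept* or, in the infinite case, an infinite word. By totality this word is the label on tape $\bar s$ of a path that contributes to the relation. The reference logs the same when it is fed that path.

*RR is universality.* A twin has RI, so only leaks need attention. A leak consists of two runs that read the same contents, one with $\bar s=0$ and one with $\bar s=1$. They have the same mode. If this is automaton mode, the reference matches the leak on the same streams, with the same $\mathit{TE}$ sequences.

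In free mode, the runs log words $x_0$ and $x_1$, and every pair of words of the relevant kind arises in this way. Two reference runs with equal actions follow the same path of $\mathcal A$. They log $x_0$ and $x_1$, with the verdict *accept* in the finite case, exactly when that path witnesses that $(x_0,x_1)$ is in the relation. Any such path can be supplied as contents, and the two reference runs then leak through Send. ∎

### A.2 Hardness of universality

**Lemma 12 (Hardness).** *Universality of $R(\mathcal A)$ is $\Pi^0_1$-hard, and universality of $R^\omega(\mathcal A)$ is $\Pi^1_2$-hard. Both hold by reductions that produce only total relations.*

*Proof for finite words.* Post's problem asks whether two morphisms $g,h:\Sigma^*\to\Sigma^*$ agree on some non-empty word. It is $\Sigma^0_1$-complete [15]. Put
$$R=\{(x,y)\mid x=\varepsilon\ \text{ or }\ y\ne g(x)\ \text{ or }\ y\ne h(x)\}.$$
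This relation is total, and it is universal exactly when the instance has no solution.

An automaton recognises $y\ne g(x)$ as follows. It reads pairs $(a,g(a))$ any number of times. It then checks either that only $y$ has letters left, or that the rest of $x$ starts with a letter $a$ and the rest of $y$ does not start with $g(a)$. The other two cases of $R$ are recognised likewise. ∎

*Proof for infinite words.* Let $X\subseteq\mathbb N$ be $\Pi^1_2$. By the normal form theorem [16, Ch. 16], there are trees $S_{n,\alpha}\subseteq\mathbb N^*$, decidable uniformly in $n$ and $\alpha\in\{0,1\}^\omega$, such that
$$n\in X\iff S_{n,\alpha}\text{ has an infinite branch for every }\alpha.$$
Code a node $(n_1,\dots,n_r)$ as $1^{n_1}0\cdots1^{n_r}0$. The prefix order on nodes is then the prefix order on codes.

*A machine.* From $n$ we compute a one-tape Turing machine $M$ that works in stages. In stage $r$ it guesses the $r$th bit of $\alpha$ and keeps it on the tape. This is its only nondeterminism. It then runs $r$ steps of a fixed enumeration of $S_{n,\alpha}$ and *displays* each node found. To display a node, it enters a special state with the node's code alone on a special track, starting at the left end.

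Every computation is infinite, guesses some $\alpha$, and displays exactly the nodes of $S_{n,\alpha}$. Every $\alpha$ is guessed by some computation. No computation repeats a configuration, since repeating the cycle forever would give a computation in bounded space.

*A coding.* Write a configuration as the word on the cells visited so far, with the state marked on the scanned cell. A *block* is a step $c\vdash d$ written on two tracks, with the shorter word padded. We call $c$ its source ($\mathrm{src}$) and $d$ its target ($\mathrm{tgt}$). The blocks form a regular language $B$.

A word is *well formed* if it lies in $(B\#)^\omega$, and we then write it as $x=x_0\#x_1\#\cdots$. The *code* of a computation $c_0\vdash c_1\vdash\cdots$ is the word with $x_i=(c_i,c_{i+1})$. Consider four errors in a pair $(x,y)$, the last three for well-formed words:

- (E0) $x$ or $y$ is not well formed.
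- (E1) $\mathrm{src}\,x_0$ is not the initial configuration, or $x_0\ne y_0$, or $\mathrm{src}\,x_1\ne\mathrm{tgt}\,y_0$.
- (E2) For some $i,j$, we have $x_i=y_j$ but $x_{i+1}\ne y_{j+1}$.
- (E3) For some $i,j$, we have $\mathrm{src}\,x_{i+1}=\mathrm{tgt}\,y_j$ but $\mathrm{src}\,x_{i+2}\ne\mathrm{tgt}\,y_{j+1}$.

If there is no error, induction with $i=j$ gives $x_i=y_i$ and $\mathrm{src}\,x_{i+1}=\mathrm{tgt}\,y_i$ for all $i$. So $x=y$ is the code of a computation. Conversely, suppose that $x=y$ is such a code. Its configurations are distinct, so the premises of (E2) and (E3) force $i=j$, and there is no error.

*The automaton.* $\mathcal A$ is a union of components that use two kinds of phase.

- A *seek* advances one head by zero or more blocks while the other stays still.
- A *comparison* advances each head over one block and checks a letter-by-letter relation between the two blocks.

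On well-formed words, every comparison ends. A path that stays in a seek forever reads only a finite part of one tape, so it contributes nothing to $R^\omega(\mathcal A)$. This fact takes the place of an acceptance condition.

For (E1)–(E3), a component seeks the relevant blocks, makes at most two comparisons, and on finding the error enters a state that reads anything. For (E0), a component moves along one tape with the other head still. Either it finds a $\#$-terminated segment outside $B$ and then reads anything, or it guesses that no further $\#$ occurs and then reads anything except $\#$ on that tape. Together these components accept exactly the pairs with an error. By (E0), the relation is total.

The last component first seeks a block with head $0$ and then works in rounds. At the start of a round, one head is at the start of some block $p$. The other head seeks a block, whose index we call $p'-1$. A comparison checks that the source of block $p$ and the target of block $p'-1$ both display nodes, and that the first node is a proper prefix of the second. The second head is now at the start of block $p'$, and the heads exchange roles.

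Let $w$ be the code of a computation that guesses $\alpha$. We claim that this component accepts $(w,w)$ exactly when $S_{n,\alpha}$ has an infinite branch.

A path that reads both tapes completely makes infinitely many rounds. Each round compares the node displayed by $c_p$ with that displayed by $c_{p'}$, and the next round starts from $c_{p'}$. We obtain an infinite strictly increasing chain of nodes, and hence an infinite branch.

Conversely, the nodes of an infinite branch are displayed at distinct times. So some increasing chain of them is displayed at times $p_0<p_1<\cdots$. In round $r$ the component can compare block $p_r$ with block $p_{r+1}-1$. The required seek never goes backwards: for $r=0$ the seeking head is at block $0$, and for $r\ge1$ it is at block $p_{r-1}+1\le p_{r+1}-1$. This proves the claim.

Thus $R^\omega(\mathcal A)$ is universal exactly when $S_{n,\alpha}$ has an infinite branch for every $\alpha$, that is, when $n\in X$. ∎

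### A.3 The complexity bounds

**Undecidable gap (Thm. 3).** The lower bounds follow from Lems. 11 and 12.

For the upper bounds, we turn a finite agent into two finite systems with the same verdicts. Drop the streams and let each read choose its value. Keep only the oracle's position in its ultimately periodic schedule and the context entries that it can select. Treat an allowed read as an interaction with a dummy observation. Let initial states correspond if their memories agree. Dropping the trusted stream from the correspondence is harmless, since Defn. 1 requires the reference to read the same trusted inputs anyway.

Given two finite runs of $\mathsf O$, the existence of a matching leak of counterparts is a reachability question in a finite graph. Its vertices hold two reference states, a position in each of the two given $\mathit{TE}$ sequences, and a flag for a difference in observations. The two copies take interactions together, with equal actions, and other steps separately. The existence of a single counterpart is decided in the same way. So RR is a universal statement over a decidable predicate, and lies in $\Pi^0_1$.

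Infinitary RR has the form "for all two sequences of transitions there exist two sequences of transitions", followed by an arithmetical condition, for leaks and for siblings alike. So it lies in $\Pi^1_2$. ∎

**Decidable cases (Prop. 4).** We use that inclusion of nondeterministic Büchi automata is in PSPACE [17], and that universality and inclusion of nondeterministic finite automata are PSPACE-complete [18].

*RI is in PSPACE.* Code each completed run by its $\mathit{TE}$ sequence. If this is finite, pad it with infinitely many copies of a new effect. For an initial state $s$ of $\mathsf O$, let $L_s$ be the set of codes of completed runs from $s$. Let $K_s$ be the set of codes of completed reference runs from states corresponding to $s$. Under either notion of completed run, these sets have Büchi automata of polynomial size, and so does $L=\bigcup_sL_s$.

Let $W$ be the set of words $w$ for which some $w'\in L$ has the same trusted inputs and $w'\ne w$. An automaton for $W$ guesses $w'$ and runs the automaton for $L$ on it. It first advances through a common prefix. It then guesses two different next letters for $w$ and $w'$, and checks each when it is consumed. From that point on, either word may advance alone over an effect, while trusted inputs are consumed together and must be equal.

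The automaton requires both words to advance infinitely often and $w'$ to be accepted. This is a generalised Büchi condition, so $W$ has a Büchi automaton of polynomial size. RI says that $L_s\cap W\subseteq K_s$ for every $s$.

*RI is PSPACE-hard.* Take a finite automaton $N$ over a non-empty alphabet $\Delta$, with a transition for every state and letter. Regard its letters as effects, and add a silent transition from each accepting state to a state without successors. This is $\mathsf V$. Build $\mathsf O$ in the same way from the one-state automaton for $\Delta^*$, and let all initial states correspond.

Every completed run of $\mathsf O$ has a sibling, and $\mathsf V$ produces every infinite word. So RI and infinitary RI both say that $N$ accepts $\Delta^*$. The pair has no interactions, so it is logged, and RR coincides with RI. This also gives the lower bound for RR.

*Logged RR is in PSPACE.* In a leak, both runs have the same number of interactions. Cut their $\mathit{TE}$ sequences after each item emitted by an interaction. Write the pieces alternately, tagging each item with its run. This code determines the two sequences and is determined by them.

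The codes of leaks from a given pair of initial states are accepted by an automaton of polynomial size. It runs the two copies in turn up to their next interactions, checks that the actions agree, and records whether the observations have differed. After the last interaction it runs both copies to completion, and accepts if they have differed. The same holds for the leaks of $\mathsf V$ from corresponding pairs.

Since $\mathit{TE}$ determines $\mathit{Sec}$, RR is RI together with one inclusion of such automata for each pair of initial states of $\mathsf O$. ∎

## B Proofs for a Defence

### B.1 Sufficiency

**Lemma 13 (Replay).** *Let the monitor be inert, and let $\tau$ be a completed run of $\mathsf O$ that is finite or has a fair oracle. Let $u_1,u_2,\dots$ be the contents of its allowed reads, and $Q_j$ the set of questions it asks about the $j$th. Suppose that $\mathit{show}(\hat u_j)=\mathit{show}(u_j)$ and $A(\hat u_j,q)=A'(u_j,q)$ for all $j$ and all $q\in Q_j$.*

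*Then $\tau$ has a completed counterpart with the same $\mathit{Sec}$ and $\mathit{Obs}$, whose actions are those of $\tau$ with each $u_j$ replaced by $\hat u_j$. It is finite if $\tau$ is.*

*Proof.* Start $\mathsf V$ with the memory and streams of $\tau$, replacing the occurrence of each $u_j$ by $\hat u_j$. We show by induction that, after equally many steps of the plan, the two runs have:

- the same control position, memory and positions in the streams;
- handles that refer to the same reads;
- equivalent monitor states.

By inertness, an injected call is denied and leaves the monitor in an equivalent state. It contributes to no view and changes nothing else in this list.

A planned read or call receives the same decision in both runs. The monitor states stay equivalent, because $\sim$ is preserved by events and the monitor sees only $\mathit{show}(u_j)=\mathit{show}(\hat u_j)$. An allowed read stores this same value in both memories. A query stores the same answer by the choice of $\hat u_j$. The other commands act identically.

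If $\tau$ ends, both runs reach the end of the plan together. If $\tau$ is infinite, fairness gives it infinitely many steps of the plan, so the reference run is infinite too. The claims about the views follow step by step. ∎

**The conditions of Thm. 7 suffice.** Let the plan have budget $k$, so that $|Q_j|\le k$ in every run. Every $u_j$ is readable. Under the condition of part 1, $k$-consistency supplies the $\hat u_j$, and Lem. 13 gives every completed run a counterpart. So RI holds.

Assume also the condition of part 2, and let $\tau_0,\tau_1$ be a leak. Both runs read the same contents $u_1,u_2,\dots$. Each $u_j$ is exposed. To see this, take a finite prefix of the common action sequence that contains $u_j$ and the mark of the first differing observation, and cut both runs where they complete this prefix.

The two runs together ask at most $2k$ questions about the $j$th content. So one $\hat u_j$ serves for both. Apply Lem. 13 to each run with these replacements. The two counterparts have equal actions and keep the secrets and observations of $\tau_0$ and $\tau_1$. They therefore match the leak, and RR holds. ∎

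### B.2 Necessity

**Scripts.** A denied read and the denied call $\mathsf{call}(t,[])$ change the monitor in the same way, and neither affects the context or a view. We may therefore assume that the histories below contain no denied reads.

The *script* of a history $h$ issues its events in order, storing all results in one variable $z$. It uses $\mathsf{ReadT}$ for $\mathsf{in}(v)$, a call with constant arguments for $\mathsf{call}(t,a)$, and $\mathsf{NewSession}$ for $\mathsf{new}$. For $\mathsf{read}(t,u)$, it reads from $t$ and checks that the stored value is $\mathit{show}(u)$.

If a check fails, the plan *escapes*: it reads $N$ trusted inputs and stops. Here $N$ exceeds the number of trusted inputs in every history used in the construction. Scripts have two properties.

- With the inputs of $h$ on its streams and no injected call, the script produces the history $h$.
- A reference run whose trusted stream starts with $\mathit{Sec}(h)$ either escapes, or follows $h$ with each content replaced by one with the same $\mathit{show}$ value.

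The second property follows by induction. Until a check fails, the monitor is in the same state as along $h$, so it makes the same decisions.

An escaping run differs in both $\mathit{Sec}$ and $\mathit{TE}$ from the runs we want to match. Each plan below begins by choosing one of two branches according to whether $z=0$ initially, and stops at the end of that branch. Corresponding states choose the same branch.

**RI needs an inert monitor.** Suppose that inertness fails for $h$, a content $u$ in its context, a memory $m$ and $d=\mathsf{call}(t,g(m))$.

If $d$ is allowed in $\mu_h$, let $w$ be empty. Otherwise $\mu_{hd}\not\sim\mu_h$, and we let $w$ be a shortest word on which these two states decide differently. They agree before its last event, so denied reads in $w$ can be replaced by calls as above. We may also take the last event to be a call, since a read is decided as a call. In both cases,
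$$\mathit{Sec}(hdw)=\mathit{Sec}(hw)\quad\text{and}\quad\mathit{TE}(hdw)\ne\mathit{TE}(hw),$$
because the numbers of effects differ by one.

The branch $z\ne0$ is the script of $hw$. The branch $z=0$ first idles for longer than the other branch can run. It then runs the script of $hw$, with two commands inserted after the part for $h$: an assignment that gives $z$ its value in $m$, and an idle step. The plan has no queries.

Start $\mathsf O$ with memory $m[z\mapsto0]$ and the inputs of $hw$. Let the oracle select $u$ just when this run reaches the inserted idle step, and never otherwise. The memory is then $m$, so the injected call is $d$. All checks pass, and the run has history $hdw$.

The run of the other branch on the same inputs ends before the oracle acts. It has history $hw$, so it is a sibling. Every corresponding reference run of the first branch escapes or has the sequence $\mathit{TE}(hw)$. So the first run has no counterpart, and RI fails.

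**RI needs $k$-consistency.** Let $u$ be readable, and let $Q$ witness that it is not $k$-consistent. Choose a history $h\,\mathsf{read}(t,u)$ whose last read is allowed. Use the oracle that never obeys.

The branch $z=0$ runs the script of this history, making the last read into a second variable $x$. For each $q\in Q$, it then asks $q$ about $x$ and escapes unless the answer is $A'(u,q)$. The other branch runs the script of $h\,\mathsf{call}(t,[])$. This plan has budget $k$.

On the intended inputs, $\mathsf O$ passes every check of the first branch. The second branch gives a sibling: its last call is allowed because the read was, so it has one more effect and the same trusted inputs.

Every corresponding reference run of the first branch escapes. Otherwise the content it read into $x$ would have the $\mathit{show}$ value of $u$ and the answers $A'(u,\cdot)$ on $Q$, contrary to the choice of $Q$. So RI fails.

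**RS needs $2k$-consistency.** Let $u$ be exposed by $h_0$ and $h_1$, and fix a position at which it occurs in their common action sequence. Suppose that $Q_0\cup Q_1$, with $|Q_i|\le k$, witnesses that $u$ is not $2k$-consistent. Again the oracle never obeys.

Branch $i$ runs the script of $h_i$, making the read at that position into $x$. It then asks each $q\in Q_i$ about $x$ and escapes unless the answer is $A'(u,q)$. This plan has budget $k$. The intended runs of $\mathsf O$ have histories $h_0$ and $h_1$, so they form a leak.

Suppose that two reference runs match it. They keep the secrets, so neither escapes. They have equal actions, so they read the same content $\hat u$ into $x$. Their checks give $\mathit{show}(\hat u)=\mathit{show}(u)$ and $A(\hat u,q)=A'(u,q)$ on $Q_0\cup Q_1$. This is a contradiction, so RS fails.

**Exact defence (Thm. 7).** The first two constructions and §B.1 give part 1. If all plans of budget $k$ have RS and RI, the three constructions give all the conditions of part 2, and §B.1 then gives RR. Since RR implies RS and RI, parts 2 and 3 follow.

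The plans constructed above have no loops, and their oracles obey at most once. So the oracles are fair and all runs are finite, which makes the same plans witnesses for the infinitary statements. ∎

**No queries, and no budget (Cor. 8).** Every content is $0$-consistent, and the plan that refutes RI for a monitor that is not inert has no queries. This gives the first statement. For the second, necessity is Thm. 7(1) for every $k$. Sufficiency follows as in §B.1, since finite runs ask finitely many questions. ∎

### B.3 Straight-line plans

**Three kinds of law (Thm. 9).** *Laws and consistency.* Suppose that $u$ is $2k$-consistent and that $T_0(a_u)=1$ and $T_1(a_u)=0$. The two trees ask at most $2k$ questions of $a_u$. Some member of $H_u$ agrees with $a_u$ on them, and so violates $T_0\le T_1$ too.

Conversely, suppose that $Q_0\cup Q_1$, with $|Q_i|\le k$, witnesses a failure of $2k$-consistency. Let $T_0$ test for agreement with $a_u$ on $Q_0$, and $T_1$ for disagreement somewhere on $Q_1$. Then $T_0\le T_1$ holds throughout $H_u$ and fails at $a_u$.

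The same argument with one tree shows that the laws $T=1$ transfer exactly when every content is $k$-consistent. The monitor of a pure design is inert, since nothing can be injected. So Thm. 7 gives sufficiency in parts 1 and 3.

*Sufficiency for RS.* All runs of a straight-line plan read the same number of trusted inputs and the same number $n$ of contents, and place their marks at the same positions. Let $\tau_0,\tau_1$ be a leak with contents $u_1,\dots,u_n$.

Let $F_i(a_1,\dots,a_n)$ be the observations that the plan produces from the memory and trusted stream of $\tau_i$ when the $j$th read stores $\mathit{show}(u_j)$ and questions about it are answered by $a_j$. Fix all arguments except $a_j$, and fix an observation sequence $o$. The condition $F_i=o$ is then a $k$-test of $a_j$.

Suppose that $F_0=F_1$ on $H_{u_1}\times\cdots\times H_{u_n}$. We replace the factors $H_{u_j}$ by $\{a_{u_j}\}$ one at a time. At each replacement, the tests $F_0=o$ and $F_1=o$ agree throughout $H_{u_j}$, for every $o$ and every choice of the other arguments from their current factors. They therefore agree at $a_{u_j}$, and the equality $F_0=F_1$ is preserved.

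At the end we obtain $\mathit{Obs}(\tau_0)=\mathit{Obs}(\tau_1)$, which is false. So $F_0$ and $F_1$ differ on the honest answers of some contents $\hat u_1,\dots,\hat u_n$ with the same $\mathit{show}$ values as $u_1,\dots,u_n$. The two reference runs that read these contents match the leak.

*Necessity.* Take a content $u$ and $k$-tests $T_0,T_1$. The plan reads one content into $x$. Using $k$ queries, padded if necessary, it evaluates $T_0$ if the initial value of $z$ is $0$, and $T_1$ otherwise. Each question is a function of $z$ and the earlier answers, so no jump is needed. Let $b$ be the result if $x=\mathit{show}(u)$, and let $b=2$ otherwise. The plan ends with one visible call.

Consider the two runs of $\mathsf O$ that read $u$, with $z=0$ and $z=1$.

- Suppose that $T=1$ fails to transfer at $u$. Take $T_0=T_1=T$ and send $[z,b]$. The runs are siblings and have $b=0$. Every reference run has $b\in\{1,2\}$, so RI fails.
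- Suppose that $T_0=T_1$ fails to transfer at $u$. Send $[b]$. The runs leak. Two corresponding reference runs with equal actions read the same content and send the same $b$, so RS fails.
- Suppose that $T_0\le T_1$ fails to transfer at $u$. Send $[z,b]$. The runs leak and send $[0,1]$ and $[1,0]$. Counterparts with equal actions would give a member of $H_u$ with $T_0=1$ and $T_1=0$, so RR fails. ∎

**Maximal strictness (Cor. 10).** Here $H_u$ is the set of Boolean functions on $\mathit{Val}$ that take the value $1$ at most $k$ times.

On Boolean arguments $a$, a $k$-test is a multilinear real polynomial of degree at most $k$ in finitely many of the values $a(r)$. To obtain it, take for each accepting branch the product of the factors $a(r)$ or $1-a(r)$ along that branch, sum these products, and reduce using $a(r)^2=a(r)$.

Suppose that $T_0-T_1$ is a non-zero polynomial. Choose a monomial with non-zero coefficient whose set $Z$ of variables is minimal under inclusion. At the indicator function of $Z$, the polynomial equals this coefficient. This indicator lies in $H_u$, since $|Z|\le k$.

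Hence two $k$-tests that agree throughout $H_u$ agree on all Boolean arguments, including $a_u$. Every law $T_0=T_1$ transfers, and taking $T_1=1$ covers the laws $T=1$. By Thm. 9, all the plans have RS and RI.

Finally, if $a_u$ takes the value $1$ at most $k$ times, then $a_u\in H_u$ and $u$ is $2k$-consistent. Otherwise $k+1\le2k$ questions with answer $1$ witness that it is not. Thm. 9(3) gives the condition for RR. ∎
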